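# Minimax-Optimal Dynamic Regret in Online Markov Decision Processes with Two Bellman Backups per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Markov decision processes (MDPs) whose rewards and transition probabilities are chosen by an adversary and revealed after each decision. Li, Zhong, Qu and Li (2019) bounded the dynamic regret of an online value iteration by a multiple of the total variation of the environment. Their theorem needs ergodicity, a tuned stepsize, and a problem-dependent number of Bellman backups per step, and it leaves the best multiplier undetermined. We give an algorithm that has no parameters, performs two backups per step, and needs only that each Bellman equation be solvable. Its regret is $O(\min\{\Gamma\Delta,\ \Delta+\sqrt{H\Delta T}\})$. Here $\Gamma$ measures the sensitivity of the optimal bias, $H$ is the span of the bias, $\Delta$ is the total variation, and the hidden constant is universal. A lower bound matches this rate in all four quantities, with no logarithmic gap. Thus two backups per step achieve the same minimax rate as unlimited computation.

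## 1. Introduction

Online MDPs model the control of a system whose costs and dynamics change during operation, such as a data center facing varying prices and workloads (Even-Dar et al., 2009; Li et al., 2019). The decision maker acts before seeing the current model and has little time to replan. A natural benchmark is the best nonstationary policy in hindsight, and the gap to it is the *dynamic regret*.

Dynamic regret has been studied under several kinds of information. Li & Li (2019) and Zhao et al. (2022) consider fixed transitions. With bandit feedback and changing transitions, the known bounds grow polynomially in the horizon (Ortner et al., 2019; Cheung et al., 2020; Wei & Luo, 2021). Zhang et al. (2025) and Musavi & Ornik (2026) analyze receding-horizon planning under a multi-step mixing condition, with forecasts and with intermittent observations respectively.

The closest work is Li et al. (2019). Their algorithm, Online Value Iterations (OVIs), has regret $O(V_r+V_P)$, where $V_r$ is the total variation of the rewards and $V_P$ is the reward-weighted total variation of the transitions. We know of no stronger horizon-free bound in their setting. However, it leaves three issues open.

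Firstly, their lower bound matches only when all structural parameters are treated as constants. Suppose there are $n$ states and every policy reaches a reference state within $n$ steps with probability at least $\rho$. Put $\eta=n/\rho$. Their proof multiplies $V_r$ and $V_P$ by factors of order $\eta^2/(1-q)$ and $\eta(n\kappa+\eta^2)/(1-q)$, where $\kappa$ is a condition number and $q<1$ is a stepsize-dependent contraction factor. Their lower bound contains none of these factors.

Secondly, the stepsize of OVIs must lie below a problem-dependent threshold. The analysis also needs at least $1+\log\eta/\log(1/\alpha)$ backups per step, where $\alpha$ is another contraction factor. This number is large for slowly mixing systems.

Thirdly, every policy must induce an ergodic chain. This fails as soon as some action keeps the system where it is.

In this paper we resolve all three issues with one algorithm, Online Anchored Value Iterations (OAVIs). In the setting of Li et al., its regret is $O(\eta V_r+\eta^2V_P)$ with a universal constant, and both powers of $\eta$ are optimal. Its bound remains horizon-free for unichain MDPs, including periodic ones. For weakly communicating MDPs, it pays an additional term only at the time steps where the bias is ill-conditioned.

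We build on the anchored iteration of Halpern (1967), its analysis by Sabach & Shtern (2017), and its application to average-reward MDPs by Lee & Ryu (2025). For a fixed MDP, Zurek & Chen (2026) restart this iteration whenever the residual halves. They obtain geometric convergence under an error bound, called Bellman sharpness, without knowing its constant. Dall'Anese et al. (2019) track time-varying averaged operators by an unanchored iteration. Our problem has two further obstacles. Under drift the residual may never halve, and a change in the transitions is amplified by the size of the current iterate. Our algorithmic contribution is a pair of restart rules that overcome these obstacles, together with their amortized analysis.

### 1.1. Notations

For a vector or a reward table $x$, the unsubscripted $\|x\|=\max x-\min x$ is the **span seminorm**, and $\|x\|_{\max}$ is the largest absolute entry. For transition functions, $\|\mathcal P-\mathcal P'\|_\infty=\max_{s,a}\sum_{s'}|P(s'|s,a)-P'(s'|s,a)|$. The all-one vector is $\vec e$. In our results, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only universal constants.

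## 2. Problem Formulation

Let $S$ be a set of $n$ states and $A$ a set of $m$ actions. An oblivious adversary fixes a sequence $(r_t,\mathcal P_t)_{t\ge1}$. At time $t$:

- the decision maker sees $s_t$ and chooses $a_t$;
- it earns $r_t(s_t,a_t)$ and is shown $(r_t,\mathcal P_t)$;
- the next state is drawn from $P_t(\cdot|s_t,a_t)$.

The horizon $T$ is unknown. Let $J_T(\mathcal A)(s)$ be the expected total reward of algorithm $\mathcal A$ from $s_1=s$. Let $J_T^*(s)$ be the largest expected total reward attainable with the whole sequence known in advance.

**Definition 1** (Dynamic regret). $\mathcal D_T(\mathcal A)=\max_s\big(J_T^*(s)-J_T(\mathcal A)(s)\big)$.

For $x\in\mathbb R^n$, define
$$Q_t[x](s,a)=r_t(s,a)+\sum_{s'}P_t(s'|s,a)x(s'),\qquad (B_tx)(s)=\max_aQ_t[x](s,a).$$
One evaluation of $B_t$ is a *backup*. We make a single assumption.

**Assumption 1.** *For each $t$ there are a gain $g_t\in\mathbb R$ and a bias $h_t\in\mathbb R^n$ with $B_th_t=h_t+g_t\vec e$.*

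This holds for all ergodic, unichain and weakly communicating MDPs (Puterman, 2005, Chapters 8–9). We fix one $h_t$ for each $t$; the results hold for every choice. By convention, $r_0=0$, $\mathcal P_0=\mathcal P_1$ and $h_0=0$. No bound on the rewards is assumed.

## 3. Algorithm Development

### 3.1. Average-reward MDP and Anchored Value Iteration

For a fixed Bellman operator $B$, the *residual* of $x$ is $\|Bx-x\|$. Under plain value iteration it need not tend to zero. Anchored value iteration pulls each iterate toward the starting point $y_0$:
$$y_j=y_0+\frac{j}{j+2}\,(By_{j-1}-y_0).$$
After $j$ steps the residual is $O(\|y_0-h\|/j)$ for any bias $h$ (Lee & Ryu, 2025).

The choice of anchor involves a tradeoff. A recent iterate gives fast progress when the bias is well-conditioned, but repeated restarts can let the iterates grow. The zero anchor controls their size, but discards earlier work.

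### 3.2. Our algorithm: Online Anchored Value Iterations

OAVIs maintains a *warm* vector $x_t$, which selects the actions, and a *cold* vector $z_t$, which is anchored at zero.

**Algorithm 1** Online Anchored Value Iterations (OAVIs)

Initialize the vectors $x_1=z_1=y=0$ and the scalars $j=k=E=C=U=Z=0$. For $t=1,2,\dots$:

*Step 1: act.* Choose $a_t\in\arg\max_aQ_{t-1}[x_t](s_t,a)$. At $t=1$ any action qualifies.

*Step 2: two backups.* On receiving $(r_t,\mathcal P_t)$, compute $\hat x=B_tx_t$, $\hat z=B_tz_t$, and
$$e_t=\|\hat x-x_t\|,\qquad \nu_t=\|r_t-r_{t-1}\|,\qquad p_t=\|\mathcal P_t-\mathcal P_{t-1}\|_\infty .$$
Increase $j$ and $k$ by one, and update
$$E\leftarrow\max(E,e_t),\qquad C\leftarrow\max(C,\|\hat x-y\|),$$
$$Z\leftarrow\max(Z,\|\hat z\|),\qquad U\leftarrow U+e_t+\nu_t+p_t\|x_t\|.$$

*Step 3: restart or continue.*

- If $U\ge272Z$, **end the epoch**: set $x_{t+1}=y=z_t$ and $z_{t+1}=0$, and reset all six scalars to zero.
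- Otherwise set $z_{t+1}=\frac{k}{k+2}\hat z$, and:
  - if $jE\ge8C$, **end the stage**: set $x_{t+1}=y=x_t$ and $j=E=C=0$;
  - if not, set $x_{t+1}=y+\frac{j}{j+2}(\hat x-y)$.

A stage ends when the residual would have been halved in the absence of drift, whether or not it actually was. An epoch ends when the accumulated loss $U$ is large enough to pay for replacing the warm vector by the cold one. This second test follows the rent-or-buy principle (Karlin et al., 1988).

Each step takes $O(n^2m)$ time. The numbers $\nu_t$ and $p_t$ can be computed while the new model overwrites the old one, so the memory needed beyond the model is $O(n)$.

## 4. Regret Analysis

### 4.1. Preliminaries: Some Definitions

**Definition 2** (Span and variation). *Let $H_t=\|h_t\|$, and put*
$$\delta_t=\nu_t+\min(H_{t-1},H_t)\,p_t,\qquad \Delta=\sum_{t=1}^T\delta_t .$$

Weighting transition changes by the bias span follows the perturbation bounds of Ortner et al. (2019).

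**Definition 3** (Sensitivity). *$\Gamma_t$ is the smallest number $\Gamma\ge1$ such that*
$$\|x-h_t\|\le\Gamma\,\|B_tx-x\|\quad\text{for all }x\in\mathbb R^n.$$
*If there is no such number, $\Gamma_t=\infty$.*

This is an error bound of the kind used by Zurek & Chen (2026), stated here for the distance to a single bias. Familiar quantities control it. In the next proposition, proved in Appendix E, policies are stationary and may be randomized.

**Proposition 1.** *For the MDP $(r_t,\mathcal P_t)$:*

*(a) If $\Gamma_t<\infty$, then $H_t\le\Gamma_t\|r_t\|$.*

*(b) If each policy has a state, possibly depending on the policy, that it reaches from everywhere in expected time at most $\eta$, where $\eta\ge1$, then $\Gamma_t\le\eta$.*

*(c) If, for each policy, any two rows of the $\ell$-step transition matrix are within total variation distance $1-\beta<1$, then $\Gamma_t\le\ell/\beta$.*

*(d) If the MDP is unichain, then $\Gamma_t<\infty$.*

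### 4.2. Regret Upper Bound of OAVIs

**Theorem 1** (Regret upper bound). *There is a universal constant $c$ such that, under Assumption 1, for all $T$ and all $L\ge1$ simultaneously,*
$$\mathcal D_T(\mathrm{OAVIs})\le c\Big(L\Delta+\frac1L\sum_{t\le T:\ \Gamma_t>L}H_t\Big).$$

The proof is in Appendix C. For comparison with Li et al. (2019), put $r_{T+1}=0$ and
$$V_r=\sum_{t=1}^T\|r_t-r_{t+1}\|_{\max},\qquad V_P=\sum_{t=1}^{T-1}\|r_t\|_{\max}\|\mathcal P_t-\mathcal P_{t+1}\|_\infty .$$
These are no larger than the two sums in their Theorem 1.

**Corollary 1.** *Under Assumption 1:*

*(a) If $\Gamma_t\le\Gamma$ for all $t$, then $\mathcal D_T(\mathrm{OAVIs})\le c\,\Gamma\Delta$.*

*(b) In all cases, $\mathcal D_T(\mathrm{OAVIs})\le c\big(\Delta+2\sqrt{\Delta\sum_{t\le T}H_t}\big)$.*

*(c) Suppose that in each MDP every policy reaches a reference state, from every state, within $n$ steps with probability at least $\rho$. With $\eta=n/\rho$,*
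$$\mathcal D_T(\mathrm{OAVIs})\le4c\,(\eta V_r+\eta^2V_P).$$

*Proof.* For (a), take $L=\Gamma$. For (b), take $L=1+\sqrt{\sum_tH_t/\Delta}$, or let $L\to\infty$ if $\Delta=0$. In (c), the expected hitting times are at most $\eta$, so Proposition 1 gives $\Gamma_t\le\eta$ and $H_t\le2\eta\|r_t\|_{\max}$. Since $\|r_1\|_{\max}\le V_r$, we also have $\sum_t\nu_t\le4V_r$. Now apply (a). □

**Comparison with OVIs.** Part (c) covers every sequence admitted by Theorem 1 of Li et al. It saves a factor of $\eta$ in each term and removes $\kappa$, the contraction factors and the stepsize. Part (a) can be much smaller still. By Proposition 1(c), $\Gamma$ is at most a constant times the mixing time of the stationary policies, whatever the number of states.

**Occasional ill-conditioning.** Theorem 1 also gives rates between (a) and (b). Suppose $H_t\le H$ and, for every $L\ge1$, at most $\theta T/L$ time steps have $\Gamma_t>L$. Optimizing $L$ gives regret $O(\Delta+\Delta^{2/3}(\theta HT)^{1/3})$.

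**Communicating MDPs.** For rewards in $[0,1]$ and diameter at most $D$, Cheung et al. (2020, Proposition 1) bound $J_T^*-\sum_tg_t$ by $4(D+1)\sqrt{(B_r+2DB_p)T}$, where $B_r$ and $B_p$ are the unweighted variations. Part (b) bounds the regret of an online algorithm at the same square-root scale. Its leading factor is $\sqrt H$, and $H\le D$.

**The constant.** Our proof gives $c\le10^8$. We have not tried to optimize it, and the theorem should be read as a statement about rates.

### 4.3. A Matching Regret Lower Bound

Let $\mathfrak C(\Gamma,H,L_r,L_P)$ be the class of length-$T$ sequences that satisfy Assumption 1, have rewards in $[0,1]$, and obey
$$\Gamma_t\le\Gamma,\qquad H_t\le H,\qquad \sum_t\nu_t\le L_r,\qquad \sum_tp_t\le L_P.$$

**Theorem 2** (Minimax regret). *Let $4\le H\le\min(\Gamma,T)$, $L_r\ge4$ and $L_P\ge0$, and put $\bar\Delta=L_r+HL_P$. Then*
$$\inf_{\mathcal A}\ \sup_{\mathfrak C(\Gamma,H,L_r,L_P)}\mathcal D_T(\mathcal A)=\Theta\Big(\min\big\{\Gamma\bar\Delta,\ \sqrt{H\bar\Delta T},\ T\big\}\Big),$$
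*and OAVIs attains this rate. The lower bound holds for randomized algorithms that know all the parameters and have unlimited computation. It uses only ergodic MDPs with four states and two actions.*

The proof is in Appendix D. The same instances show that neither power of $\eta$ in Corollary 1(c) can be lowered.

## 5. Conclusion

We determined the minimax dynamic regret of online MDPs in terms of the variation, the bias span, the sensitivity and the horizon. A parameter-free algorithm attains it with two backups per step and without ergodicity. Our results are theoretical and assume that each model is revealed exactly. Reducing the constant, and handling sampled backups, remain open.

# Appendices

## A. An additional result for static transition probabilities

When the transitions are fixed, the horizon-free bound needs only one backup per step.

**Corollary 2.** *Suppose $\mathcal P_t$ does not depend on $t$ and $\Gamma_t\le\Gamma$ for all $t$. Algorithm 1 without the cold vector and the epoch test has regret at most $510\,\Gamma\sum_t\nu_t$.*

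*Proof.* The horizon is a single epoch. Apply Lemma 4 below, whose proof does not involve the cold vector, with $L=\Gamma$, $\varepsilon=0$ and $W=\sum_t\nu_t$. It gives $\sum_t\ell_t\le102\,\Gamma W$. By Lemma 2(c) and $x_1=0$, both $\sum_{t<T}\|x_{t+1}-x_t\|$ and $\|x_T\|$ are at most $2\sum_t\ell_t$. Substitute into (3). □

## B. Preliminaries: perturbation results and notations

For an interval $J=[t',t'']$ of integers in $[0,T]$, let $\nu(J)$, $p(J)$ and $\delta(J)$ be the sums of $\nu_t$, $p_t$ and $\delta_t$ over $t'<t\le t''$. Let $\mu(J)=\min_{t\in J}H_t$. By Definition 2,
$$\nu(J)+\mu(J)\,p(J)\le\delta(J).\tag{1}$$

**Lemma 1.**

*(a) $\|B_tx-B_tx'\|\le\|x-x'\|$.*

*(b) $\|B_tx-B_{t-1}x\|\le\|Q_t[x]-Q_{t-1}[x]\|\le\nu_t+p_t\|x\|$.*

*(c) Let $t^*\in J$ satisfy $H_{t^*}=\mu(J)$, and let $t\in J$. Then $\|B_th_{t^*}-h_{t^*}\|\le\delta(J')$, where $J'$ is the interval with endpoints $t$ and $t^*$.*

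The next lemma extends the standard estimates for the anchored iteration (Sabach & Shtern, 2017; Zurek & Chen, 2026) to changing operators.

**Lemma 2.** *Let $F_0,\dots,F_{k-1}$ be nonexpansive in $\|\cdot\|$. Given $y_0$, define*
$$\hat y_j=F_jy_j,\qquad y_{j+1}=y_0+\tfrac{j+1}{j+3}(\hat y_j-y_0),\qquad f_j=\|\hat y_j-y_j\|.$$
*Suppose $\|F_jv-F_{j-1}v\|\le w_j$ for all $v\in\{y_0,\dots,y_{k-1}\}$, and let $W=\sum_{j=1}^{k-1}w_j$. Then:*

*(a) $f_{k-1}\le\frac4k\max_{j<k}\|\hat y_j-y_0\|+W$.*

*(b) $f_j\le f_0+2W$ for all $j<k$.*

*(c) $\sum_{l\le j}\|y_{l+1}-y_l\|\le2\sum_{l\le j}f_l$ for all $j<k$.*

Both lemmas are proved in Appendix E.

## C. Proof of Theorem 1

Fix $L\ge1$. Call a time $t\ge1$ *sensitive* if $\Gamma_t>L$ and *regular* otherwise. Let $b(K)$ be the number of sensitive times in $K$. Put $\ell_t=e_t+\nu_t+p_t\|x_t\|$.

The epochs partition $[1,T]$ into intervals $I_1,I_2,\dots$. An epoch is *complete* if it ends with $U\ge272Z$; only the last can be incomplete. Let $Z_i$ and $U_i=\sum_{t\in I_i}\ell_t$ be the final values of $Z$ and $U$ in epoch $i$, before any reset. Define
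$$\lambda_i=\min\{|I_i|,\ L+b(I_i)\},\qquad u_i=Z_i/\lambda_i,$$
and set $I_0=\{0\}$ and $Z_0=u_0=0$.

The first lemma reduces the regret to the numbers $Z_i$.

**Lemma 3.** *On $I_i$ we have $\|x_t\|\le X_i:=Z_{i-1}+544Z_i$. Moreover,*
$$\mathcal D_T(\mathrm{OAVIs})\le\Delta+3544\sum_iZ_i.$$

The next two control the warm and cold vectors within an epoch.

**Lemma 4.** *Let $t_0=\min I_i$, and suppose $\|x_t\|\le X$ on $I_i$. Put $\varepsilon=\|B_{t_0-1}x_{t_0}-x_{t_0}\|$ and $W=\sum_{t\in I_i}(\nu_t+Xp_t)$. Then*
$$U_i\le34\lambda_i(\varepsilon+3W).$$

**Lemma 5.** *Let $K$ be an interval inside one epoch, and let $J\supseteq K$ be an interval in $[0,T]$. The backups at the times in $K$ increase $Z$ by at most*
$$2\mu(J)+6\min\{|K|,\ L+b(K)\}\,\delta(J).$$

The last lemma amortizes these estimates across epochs.

**Lemma 6.** *There is a set $\mathcal G$ of complete epochs such that*
$$\sum_{i\in\mathcal G}u_i\le2496\,\Delta\qquad\text{and}\qquad\sum_{i\text{ complete}}Z_i\le2\sum_{i\in\mathcal G}Z_i.$$

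*Proof of Theorem 1.* First let $L$ be an integer, and write $\Psi(K)=\frac1L\sum_{t\in K\text{ sensitive}}H_t$.

Suppose $b(I_i)\ge L$. Split $I_i$ into consecutive intervals $K$ with $L\le b(K)<2L$. Each satisfies $\mu(K)\le\Psi(K)$. Applying Lemma 5 with $J=K$ and summing gives
$$Z_i\le2\Psi(I_i)+18L\,\delta(I_i).\tag{2}$$

Suppose instead $b(I_i)<L$. Then $Z_i\le2Lu_i$. If the epoch is incomplete, we use Lemma 5 with $K=I_i$ and $J=[0,T]$. Since $H_0=0$, it gives $Z_i\le12L\Delta$.

Combining these bounds with Lemma 6, and writing $\Psi=\Psi([1,T])$,
$$\sum_iZ_i\le4L\cdot2496\Delta+2(2\Psi+18L\Delta)+12L\Delta=10032\,L\Delta+4\Psi .$$
Lemma 3 now proves the theorem for integer $L$. For real $L$, use $\lceil L\rceil\le2L$, which does not increase $\Psi$. This gives $c\le10^8$. □

### C.1. Proof of Lemma 3

**Step 1: a bound for any greedy sequence.** We use a time-varying form of the classical residual bound (Odoni, 1969). The vectors $x_t$ do not depend on the state trajectory. Redefine $x_{T+1}=0$. For any policy, telescoping gives
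$$\mathbb E\sum_{t=1}^Tr_t(s_t,a_t)=x_1(s_1)+\sum_{t=1}^T\mathbb E\big[Q_t[x_t](s_t,a_t)-x_t(s_t)\big]+\sum_{t=1}^T\mathbb E\big[(x_{t+1}-x_t)(s_{t+1})\big].$$
For every policy, the first bracket is at most $\max(B_tx_t-x_t)$. OAVIs maximizes $Q_{t-1}[x_t](s_t,\cdot)$, so by Lemma 1(b) its first bracket is at least $\min(B_tx_t-x_t)-\nu_t-p_t\|x_t\|$. The expectations of the second bracket under two policies differ by at most $\|x_{t+1}-x_t\|$. Hence
$$\mathcal D_T(\mathrm{OAVIs})\le\sum_{t=1}^T\big(\ell_t+\|x_{t+1}-x_t\|\big).\tag{3}$$

**Step 2: the cost of an epoch.** On $I_i$ we have $\|z_t\|\le Z_i$ and $\|B_tz_t\|\le Z_i$. In particular, the first warm vector of $I_i$ has span at most $Z_{i-1}$.

Consider all times of $I_i$ except the last. The epoch test fails at these times, so their $\ell_t$ sum to at most $272Z_i$. Apply Lemma 2(c) to each stage, noting that ending a stage does not move $x$. The movements $\|x_{t+1}-x_t\|$ at these times then sum to at most $544Z_i$. This proves $\|x_t\|\le X_i$ on $I_i$.

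At the last time $t$ of the epoch,
$$e_t\le\|B_tx_t-B_tz_t\|+\|B_tz_t\|+\|x_t\|\le2X_i+2Z_i.$$
Also $p_t\|x_t\|\le2X_i$. Since $x_{t+1}$ is $z_t$ or $0$, we have $\|x_{t+1}-x_t\|\le X_i+Z_i$. The epoch therefore contributes at most
$$819Z_i+5X_i+\nu_t=3539Z_i+5Z_{i-1}+\nu_t$$
to (3). Summing over epochs completes the proof. □

### C.2. Proof of Lemma 4

Put $w_t=\nu_t+Xp_t$. Let the stages of the epoch begin at $t_1=t_0<t_2<\cdots$, and put $\varepsilon_q=e_{t_q}$. Let $W_q$ be the sum of $w_t$ over $t_q<t\le t_{q+1}$; for the last stage, the sum runs to the end of the epoch. Then $W=w_{t_0}+\sum_qW_q$, and Lemma 1(b) gives $\varepsilon_1\le\varepsilon+w_{t_0}$.

**Step 1: residuals.** By Lemma 2(b), every residual in stage $q$ is at most $\varepsilon_q+2W_q$.

Suppose another stage follows in the same epoch, and let $W'=W_q-w_{t_{q+1}}$. At the end of stage $q$ we have $jE\ge8C$ and $E\le\varepsilon_q+2W'$. By Lemma 2(a), the last residual of the stage is at most $E/2+W'\le\varepsilon_q/2+2W'$. The next stage starts at the same vector, so
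$$\varepsilon_{q+1}\le\varepsilon_q/2+2W_q.$$
Consequently,
$$e_t\le\varepsilon+2W\ \text{ on }I_i,\qquad\sum_q\varepsilon_q\le2\varepsilon+4W.\tag{4}$$
The first inequality gives $U_i\le|I_i|(\varepsilon+3W)$.

**Step 2: the cost of a stage.** Let $y$ be the anchor of stage $q$. Throughout the stage, $\|B_ty-y\|\le\varepsilon_q+W_q$. At a regular time, Lemma 1(a) and Definition 3 give
$$\|B_tx_t-y\|\le\|x_t-h_t\|+\|y-h_t\|\le L(2\varepsilon_q+3W_q).$$
At any time, $\|B_tx_t-y\|\le\|x_t-y\|+e_t$. Here $\|x_t-y\|$ is zero at the start of the stage and at most $\|B_{t-1}x_{t-1}-y\|$ afterwards. So each sensitive time raises $\|B_tx_t-y\|$ by at most $\varepsilon_q+2W_q$. With $L'=L+b(I_i)$, it follows that $C\le L'(2\varepsilon_q+3W_q)$ throughout the stage.

If the stage has more than one step, then $jE<8C$ at its next-to-last step. Hence the residuals of the stage sum to at most
$$8L'(2\varepsilon_q+3W_q)+\varepsilon_q+2W_q\le L'(17\varepsilon_q+26W_q).$$
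Summing over stages and using (4),
$$U_i\le L'(34\varepsilon+94W)+W\le34L'(\varepsilon+3W).$$
Together with Step 1, this proves the lemma. □

### C.3. Proof of Lemma 5

We compare $z_t$ with a moving approximate solution. Wang & Atia (2026, Lemma G.1) make such a comparison for a fixed operator and a fixed comparison point.

Let $h$ be a bias of smallest span among $\{h_t:t\in J\}$, and let $d=\delta(J)$. Let $t_0=\min K$, and let $Z^-$ be the value of $Z$ before the backup at $t_0$. For any vectors $(v_t)_{t\in K}$, put
$$R_t=\|B_tv_t-v_t\|,\qquad V=\|v_{t_0}-h\|+\sum_{t,t+1\in K}\|v_{t+1}-v_t\|.$$
Define $\theta_{t_0}=Z^-+\|v_{t_0}\|$ and $\theta_{t+1}=\theta_t+R_t+\|v_{t+1}-v_t\|$.

We claim that $\|v_t\|\le\theta_t$ and $\|z_t-v_t\|\le\theta_t$ on $K$. This holds at $t_0$ because $\|z_{t_0}\|\le Z^-$. If it holds at $t$, then both $0$ and $B_tz_t$ are within $\theta_t+R_t$ of $v_t$. So is their convex combination $z_{t+1}$, which proves the claim at $t+1$. Therefore, for $t\in K$,
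$$\|B_tz_t\|\le\theta_t+R_t+\|v_t\|\le Z^-+2\mu(J)+2V+\sum_{t'\in K}R_{t'}.\tag{5}$$

*First choice.* Take $v_t=h$ for all $t$. Then $V=0$, and $\sum R_t\le|K|d$ by Lemma 1(c).

*Second choice.* Take:

- $v_t=h_t$ at regular times;
- $v_t=h$ before the first and after the last regular time of $K$, or throughout if there is none;
- strictly between consecutive regular times $t'<t''$, $v_t=h_{t^*}$, where $t^*$ minimizes $H_t$ over $[t',t'']$.

Then $R_t=0$ at regular times and $R_t\le d$ at sensitive times. For consecutive regular times, Definition 3 and Lemma 1(c) give
$$\|h_{t'}-h_{t^*}\|+\|h_{t^*}-h_{t''}\|\le L\delta([t',t^*])+L\delta([t^*,t''])=L\delta([t',t'']).$$
By the triangle inequality, this also bounds the single step when $t''=t'+1$. Likewise, $\|h_t-h\|\le Ld$ at the first and last regular times. Thus $V\le3Ld$ and $\sum R_t\le b(K)d$.

Substituting the better of the two choices into (5) proves the lemma. □

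### C.4. Proof of Lemma 6

Only complete epochs appear in this proof. Put
$$J_i=I_{i-1}\cup I_i,\qquad\mu_i=\mu(J_i),\qquad d_{l,i}=\sum_{q=l}^i\delta(J_q).$$
Note that $\sum_i\delta(J_i)\le2\Delta$.

**Step 1: two inequalities.** For $i\ge2$, epoch $i$ starts from the last cold vector of epoch $i-1$. By Lemma 2(a), applied to the cold vectors of that epoch, the number $\varepsilon$ in Lemma 4 satisfies
$$\varepsilon\le4u_{i-1}+\nu(I_{i-1})+Z_{i-1}\,p(I_{i-1}).$$
For $i=1$ we have $\varepsilon=0$. Lemma 4 with $X=X_i$ now yields
$$272Z_i\le U_i\le34\lambda_i\big(4u_{i-1}+3\nu(J_i)+3X_i\,p(J_i)\big).$$
Dividing by $272\lambda_i$,
$$u_i\le\tfrac12u_{i-1}+\nu(J_i)+(Z_{i-1}+204Z_i)\,p(J_i).\tag{6}$$
Lemma 5 with $K=I_i$ and $J=I_{l-1}\cup\dots\cup I_i$ gives
$$Z_i\le2\mu_l+6\lambda_i\,d_{l,i}\qquad(1\le l\le i).\tag{7}$$

**Step 2: the set $\mathcal G$.** Scan the epochs in order. On reaching $i$, let $j-1$ be the largest element of $\mathcal G\cup\{0\}$ chosen so far. Put $i$ in $\mathcal G$ if
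$$u_i\le\tfrac12u_{j-1}+624\,d_{j,i}.\tag{8}$$
The ranges $[j,i]$ of different members of $\mathcal G$ are disjoint. Summing (8) gives $\sum_{\mathcal G}u_i\le\frac12\sum_{\mathcal G}u_i+1248\Delta$, which is the first claim.

**Step 3: the other epochs are small relative to earlier ones.** Let $i\notin\mathcal G$, with $j$ as above. Then (8) fails for every $i'\in[j,i]$, so $\lambda_{i'}d_{j,i'}<Z_{i'}/624$. By (7),
$$Z_{i'}\le3\mu_l\qquad\text{whenever }j\le l\le i'\le i.\tag{9}$$
Unroll (6) from $j$ to $i$, and use (9) with $i'=l$:
$$u_i\le\tfrac12u_{j-1}+\sum_{l=j}^i\Big(\nu(J_l)+\big(612\mu_l+2^{l-i}Z_{l-1}\big)p(J_l)\Big).$$
If $2^{l-i}Z_{l-1}\le12\mu_l$ for all $l\in[j,i]$, then (1) would imply (8), a contradiction. So some $l\in[j,i]$ has $12\mu_l<2^{l-i}Z_{l-1}$. For this $l$, (9) gives $Z_i\le\frac14\,2^{l-i}Z_{l-1}$. Therefore
$$\sum_{i\notin\mathcal G}Z_i\le\frac14\sum_lZ_{l-1}\sum_{i\ge l}2^{l-i}\le\frac12\sum_{i\text{ complete}}Z_i,$$
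which is the second claim. □

## D. Proof of Theorem 2

*Upper bound.* On the class, $\Delta\le\bar\Delta$, and the regret is at most $T$. If $\bar\Delta\le T$, then $\bar\Delta\le\sqrt{H\bar\Delta T}$, so Corollary 1(a) and (b) give the result. If $\bar\Delta>T$, the minimum in the theorem equals $T$.

*Lower bound.* We combine independent random blocks, as in Besbes et al. (2014) and Li et al. (2019), with slow two-state chains, as in Jaksch et al. (2010). One chain forces the decision maker to commit before a change is revealed. The other converts small changes in the transitions into larger changes in reward. Notation introduced here is local to this appendix.

**Step 1: the instances.** Fix integers $1\le G\le M$ and $N\ge2$ with $(N+1)M\le T$, and let $\epsilon=G/(4M)$. Divide $[1,NM]$ into $N$ blocks of length $M$, and give each block an independent uniform sign. Let $\sigma_t$ be the sign of the block containing $t$, and keep the last sign after time $NM$.

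The state is $(u,v)\in\{-1,1\}\times\{0,1\}$, and the action is $a\in\{-1,1\}$. At each step draw $\omega$ uniformly from $[0,1]$.

- If $\omega\le1/M$, redraw $u$ as $a$ with probability $3/4$ and as $-a$ otherwise.
- If $\omega\le1/G$, redraw $v$ independently from Bernoulli$(q_t)$.

A coordinate that is not redrawn stays unchanged. With $u$ denoting the value before the transition, the two families are:

| Family | $r_t$ | $q_t$ | Bias $h_t$ | $\sum\nu_t$ | $\sum p_t$ |
|---|---|---|---|---|---|
| R | $\frac12+\epsilon\sigma_tu$ | $\frac12$ | $\epsilon M\sigma_tu$ | $\le NG/M$ | $0$ |
| P | $v$ | $\frac12+\epsilon\sigma_tu$ | $\epsilon M\sigma_tu+Gv$ | $1$ | $\le N/M$ |

The next state $(u',v')$ has conditional means
$$\mathbb E u'=\Big(1-\frac1M\Big)u+\frac a{2M},\qquad\mathbb E v'=\Big(1-\frac1G\Big)v+\frac{q_t}G.\tag{10}$$
Substitution shows that both biases solve the Bellman equation with gain $(1+\epsilon)/2$. Hence $H_t\le3G/2$. A change of sign costs $\nu_t=4\epsilon$ in family R and $p_t=4\epsilon/G$ in family P. Together with the initial term $\nu_1=\|r_1\|$, this gives the last two columns.

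Every transition probability is at least $1/(16M)$. So the MDPs are ergodic, any two rows overlap in mass at least $1/(4M)$, and $\Gamma_t\le4M$ by Proposition 1(c).

**Step 2: the regret.** Fix the initial state and the signs, and let $\bar a_t=\mathbb E a_t\in[-1,1]$. By (10), the expected total reward is a policy-independent term plus $\sum_tc_t\bar a_t$, where
$$c_t=\frac\epsilon{2M}\sum_{s=t+1}^T\Big(1-\frac1M\Big)^{s-t-1}w_s\sigma_s .$$
Here $w_s=1$ in family R and $w_s=1-(1-1/G)^{T-s}$ in family P, with $0^0=1$. In both families, $w_s\in[0,1]$, and $w_s\ge1-1/e$ for $s\le NM$. The regret from this initial state equals $\sum_t(|c_t|-c_t\bar a_t)$, a sum of nonnegative terms.

Let $t$ lie in one of the first $N-1$ blocks, with at most $M/8$ later steps in its block. Condition on the signs up to and including that block. For an online algorithm this determines $\bar a_t$. Write $c_t=\alpha+Y$, where $\alpha$ collects the terms from the current block. Then $\alpha$ is determined, $|\alpha|\le\epsilon/16$, and $Y$ is symmetric.

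By Jensen's inequality, $\mathbb E|Y|$ is at least the coefficient of the next block's sign. Thus
$$\mathbb E|Y|\ge\frac\epsilon2\cdot\frac78\Big(1-\frac1e\Big)^2\ge\frac\epsilon6 .$$
Symmetry gives $\mathbb E|\alpha+Y|\ge\mathbb E|Y|$, so
$$\mathbb E\big[|c_t|-c_t\bar a_t\big]\ge\frac\epsilon6-\frac\epsilon{16}\ge\frac\epsilon{10}.$$
Each of these blocks contains at least $M/8$ such times. Hence, in either family, some choice of signs gives
$$\mathcal D_T(\mathcal A)\ge\frac{(N-1)G}{320}.\tag{11}$$

**Step 3: the parameters.** Let
$$G=\lfloor H/4\rfloor,\qquad\Lambda=\max(L_r,GL_P),\qquad\zeta=\sqrt{GT/\Lambda}.$$
Then $G\ge H/8$, $\Lambda\ge\max(4,\bar\Delta/9)$ and $\zeta\le T/4$. Choose
$$M=\max\big\{G,\ \min(\lfloor\Gamma/4\rfloor,\lfloor\zeta\rfloor)\big\},\qquad N=\min\big\{\lfloor T/M\rfloor-1,\ \lfloor\Lambda M/G\rfloor\big\}.$$
We have $G\le M\le\min(\Gamma,T)/4$. Use family R if $\Lambda=L_r$ and family P otherwise. By Step 1, every resulting sequence belongs to $\mathfrak C(\Gamma,H,L_r,L_P)$.

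Both $T/M$ and $\Lambda M/G$ are at least $4$, so $N-1\ge\frac14\min(T/M,\Lambda M/G)$. By (11),
$$\mathcal D_T(\mathcal A)\ge\frac1{1280}\min\Big\{\frac{GT}M,\ \Lambda M\Big\}.$$
If $\zeta<G$, then $M=G$ and the minimum equals $T$. Otherwise $\min(\Gamma/8,\zeta/2)\le M\le\zeta$, and the minimum equals
$$\Lambda M\ge\min\big\{\Gamma\Lambda/8,\ \sqrt{G\Lambda T}/2\big\}.$$
In both cases the claimed lower bound follows. □

**Optimality of Corollary 1(c).** Take $G=M$ and $N$ large. The instances satisfy the hypothesis of that corollary with $\rho=1/(16M)$, so $\eta=64M$. By (11), their regret is $\Omega(N\eta)$. In family R, $V_r\le N$ and $V_P=0$. In family P, $V_r=1$ and $V_P\le64N/\eta$. So the coefficients of $V_r$ and $V_P$ must be $\Omega(\eta)$ and $\Omega(\eta^2)$ respectively.

## E. Proofs of the preliminary results

### E.1. Proof of Lemma 1

For each state, a difference of two maxima over actions lies between the smallest and the largest action-wise difference. This proves the first inequality of (b). It also proves (a), because every average of $x-x'$ lies in $[\min(x-x'),\max(x-x')]$.

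For probability vectors $P$ and $P'$, centering $x$ gives $|(P-P')\cdot x|\le\frac12\|P-P'\|_1\|x\|$. This proves the second inequality of (b).

For (c), the residual of $h_{t^*}$ under $B_{t^*}$ is zero. Summing (b) over $J'$ bounds its residual under $B_t$ by $\nu(J')+\mu(J')p(J')$. Now apply (1). □

### E.2. Proof of Lemma 2

Put $c_j=\|\hat y_j-y_0\|$ and $d_j=\|y_{j+1}-y_j\|$. We have
$$y_{j+1}-y_j=\frac j{j+2}(\hat y_j-\hat y_{j-1})+\frac{2}{(j+2)(j+3)}(\hat y_j-y_0),$$
where the first term is absent for $j=0$. Since $\|\hat y_j-\hat y_{j-1}\|\le d_{j-1}+w_j$,
$$(j+1)(j+2)d_j\le j(j+1)(d_{j-1}+w_j)+\frac{2(j+1)}{j+3}c_j.$$
Sum this inequality over the indices up to $j$, and use $\hat y_j-y_{j+1}=\frac2{j+3}(\hat y_j-y_0)$. We obtain
$$f_j\le W+\frac2{(j+1)(j+2)}\sum_{l=0}^j\frac{l+1}{l+3}\,c_l+\frac{2c_j}{j+3}.\tag{12}$$

*(a)* Take $j=k-1$ in (12), and bound each $c_l$ by their maximum.

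*(b)* Let $\bar f=f_0+W$, so that $\|F_jy_0-y_0\|\le\bar f$ for all $j$. Then $c_0\le\bar f$ and $c_j\le\frac j{j+2}c_{j-1}+\bar f$. By induction, $c_j\le(j+3)\bar f/3$. Substituting into (12) gives $f_j\le W+\bar f/3+2\bar f/3=f_0+2W$.

*(c)* Let $\theta=2/(j+3)$. The identity $y_{j+1}=(1-\theta)\hat y_j+\theta y_0$ gives
$$d_j\le f_j+\theta\|y_j-y_0\|,\qquad\|y_{j+1}-y_0\|\le f_j+(1-\theta)\|y_j-y_0\|.$$
Add these two inequalities and telescope. □

### E.3. Proof of Proposition 1

Drop the index $t$. For (a), take $x=0$ in Definition 3 and note that $\|B0\|\le\|r\|$.

For the other parts, let $y=x-h$. At each state $s$, the number $(Bx-Bh)(s)$ lies between $P(\cdot|s,a)\cdot y$ and $P(\cdot|s,a')\cdot y$, where $a$ is greedy for $h$ and $a'$ is greedy for $x$. So $Bx-Bh=P_\pi y$ for some randomized policy $\pi$ with transition matrix $P_\pi$. Put $f=(I-P_\pi)y$. Then $\|f\|=\|Bx-x\|$. Evaluating $f$ at a minimizer and a maximizer of $y$ shows that $\min f\le0\le\max f$.

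*(b)* Let $Y$ be the hitting time of the state $\tau$ associated with $\pi$, counted from time $0$. Optional stopping gives
$$y(s)-y(\tau)=\mathbb E_s\sum_{t<Y}f(s_t)\in[\eta\min f,\ \eta\max f].$$
Thus $\|y\|\le\eta\|f\|$.

*(c)* We have $\|y\|\le\|y-P_\pi^\ell y\|+\|P_\pi^\ell y\|\le\ell\|f\|+(1-\beta)\|y\|$. Rearranging gives the claim.

*(d)* If $\|f\|=0$, then $f=0$, and the maximizers and the minimizers of $y$ form closed sets under $\pi$. These sets are also closed under any deterministic policy supported by $\pi$. In a unichain MDP they must intersect, so $y$ is constant. This argument applies to every pair $(\pi,y)$. Hence the continuous function $(\pi,y)\mapsto\|(I-P_\pi)y\|$ is positive on the compact set where $\min y=0$ and $\max y=1$. Its minimum there is positive, which gives $\Gamma<\infty$. □
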